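# The Exact Minimax Rate of Boosting for Non-Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Grubb and Bagnell (2011) showed that a weak learner with edge $\gamma$ can be boosted to minimize a non-smooth convex objective using subgradients. We determine the best possible guarantee of this kind. For a $G$-Lipschitz objective with a minimizer within distance $D$, the minimax error after $T$ calls to the weak learner is, in high dimension, exactly

$$
\frac{GD}{\sqrt{1+T\,\dfrac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}}} .
$$

The last iterate of a weighted residual algorithm attains this value. No algorithm that evaluates the objective at ensembles of weak hypotheses does better, even with randomization and unlimited evaluations. For deterministic algorithms we also find the exact error under every joint budget of subgradients and weak learner calls. We then weaken the edge assumption, obtaining convex and strongly convex rates in terms of the edges observed during the run, measured in a norm suited to the objective. For weak classifiers and $L^1$-Lipschitz objectives this removes factors of $\sqrt N$ and $N$, respectively, from the earlier guarantees on $N$ examples. These rates are optimal up to absolute constants.

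## 1. Introduction

Gradient boosting (Mason et al., 1999; Friedman, 2001) minimizes a loss by fitting a weak hypothesis to the current gradient and adding it to an ensemble. Its theory asks how quickly a small advantage in each fit, called the edge, turns into near-optimal training loss.

Grubb and Bagnell (2011) showed that fitting subgradients can fail on non-smooth objectives, and that carrying the unfitted residual into the next round restores convergence. Their Theorems 6 and 7 bound the average optimality gap by $O(\ln T/(\gamma^4T))$ for strongly convex objectives and by $O(1/(\gamma^4\sqrt T))$ for convex ones. Retuning the step size improves the latter to $O(1/(\gamma^2\sqrt T))$. Residuals were later used in streaming boosting (Hu et al., 2017) and in accelerated boosting of smooth losses (Lu et al., 2020). Fouillen et al. (2018) approach non-smooth losses through proximal steps.

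The same mechanism is known in distributed optimization as error feedback (Seide et al., 2014; Stich et al., 2018), and the best earlier rates we know come from that literature. With its step size optimized, Theorem III of Karimireddy et al. (2019) gives the averaged iterate an error of at most

$$
GD\sqrt{\frac{1+4\sqrt{1-\gamma^2}/\gamma^2}{T+1}} . \tag{1}
$$

Yang, Li and Zhang (2026) obtain last-iterate rates $O(1/(\gamma\sqrt T))$ and, under strong convexity, $O(1/(\gamma^2T))$. Lower bounds of order $1/(\gamma\sqrt T)$ are known for zero-respecting distributed algorithms (Islamov et al., 2025) and for average online regret (Yang et al., 2026). Those bounds allow compressors that contract only in expectation. They do not cover a booster that may submit any vector to a weak learner whose edge holds on every call. The tight analysis of error feedback by Berg Thomsen et al. (2025) concerns smooth objectives. When steps are unrestricted, the exact non-smooth rate after $K$ subgradients is $GD/\sqrt{K+1}$ (Drori and Teboulle, 2016).

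Our first aim is to find the exact rate for every edge. The upper bound refines the error feedback analysis. The main new ingredient is a lower bound in which the objective turns slightly away from each hypothesis the weak learner returns.

Our second aim is to improve the order of the guarantees where the worst-case edge is a poor description of the weak learner. This happens when edges vary between rounds. It also happens for every class of binary classifiers, whose edge on $N$ examples is at most $1/\sqrt N$.

The algorithm is assembled from known parts. Residuals and repeated projection are due to Grubb and Bagnell. Dual averaging is due to Nesterov (2009), and evaluating subgradients at a running average is due to Nesterov and Shikhman (2015) and Cutkosky (2019). Yang et al. (2026) combine these parts for compressed communication. Our additions are the two choices of weights and their analyses.

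Sections 2 and 3 describe the function space and the class of algorithms. Section 4 states the results, and the appendices prove them. The paper concerns training loss only and reports no experiments.

## 2. $L^2$ Function Space

Given examples $x_1,\dots,x_N$ with empirical distribution $\hat P$, the space $L^2(\hat P)$ has inner product

$$
\langle f,g\rangle=\frac1N\sum_{n=1}^N f(x_n)g(x_n)
$$

and norm $\|\cdot\|$. We also use $\|f\|_1=\frac1N\sum_n|f(x_n)|$, which satisfies $\|f\|_1\le\|f\|$. Except for the statements about classifiers, we work in an arbitrary real Hilbert space $\mathcal F$, so vector-valued outputs are included.

A vector $\nabla$ is a subgradient of a convex functional $\mathcal L$ at $f$ if $\mathcal L[g]\ge\mathcal L[f]+\langle\nabla,g-f\rangle$ for all $g$. If $\mathcal L$ is $G$-Lipschitz, its subgradients have norm at most $G$. We take the starting point to be $f_0=0$.

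No functional is both strongly convex and Lipschitz on the whole space. We therefore state strongly convex results for the regularized objective

$$
\mathcal R[f]=\mathcal L[f]+\frac\lambda2\|f\|^2,\qquad\lambda>0 .
$$

## 3. Restricted Gradient Descent

A weak learner receives a nonzero target $v\in\mathcal F$ and returns a nonzero hypothesis $h$, possibly depending on earlier calls. We write

$$
\Pi(v)=\frac{\langle v,h\rangle}{\|h\|^2}\,h,\qquad \Pi(0)=0 .
$$

**Definition 1** (Grubb and Bagnell). A weak learner has *edge* $\gamma$ if it always returns $h$ with $\langle v,h\rangle\ge\gamma\|v\|\|h\|$. A restriction set $\mathcal H$ has edge $\gamma$ if it contains such an $h$ for every $v$.

We assume $0<\gamma<1$ and put $\rho=\sqrt{1-\gamma^2}$, so that $\|v-\Pi(v)\|\le\rho\|v\|$. The *exact projection* onto $\mathcal H$ is the weak learner that maximizes $\langle v,h\rangle/\|h\|$ over $\mathcal H$.

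**Definition 2.** A *$(K,T)$-booster* makes at most $T$ weak learner calls and at most $K$ first-order calls, in any adaptive order. The targets of the weak learner are arbitrary. A first-order call returns the value and a subgradient of the objective at an *ensemble*, meaning a point in the linear span of the hypotheses returned so far. The output is an ensemble.

Computation is unlimited, and a booster may refit all coefficients at any time. The definition includes the three algorithms of Grubb and Bagnell, as well as line searches and totally corrective updates carried out through first-order calls.

All our upper bounds use Algorithm 1, with different parameters.

> **Algorithm 1: Weighted Residual Projection**
>
> **Given:** integers $m_1,\dots,m_K\ge0$, and rules for weights $w_k\ge0$ (with $w_0>0$) and scales $\beta_k>0$.
>
> Let $f_0=y_0=e_0=0$ and $W_0=w_0$.
>
> **For** $k=1,\dots,K$:
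>
> 1. Compute a subgradient $\nabla_{k-1}$ of $\mathcal L$ at $f_{k-1}$. Let $\Delta_k=e_{k-1}+w_{k-1}\nabla_{k-1}$.
> 2. Starting from $p_k=0$, repeat $m_k$ times: $p_k\leftarrow p_k+\Pi(\Delta_k-p_k)$.
> 3. Let $e_k=\Delta_k-p_k$ and $y_k=y_{k-1}+p_k$.
> 4. Choose $w_k$ and $\beta_k$. Let $W_k=W_{k-1}+w_k$ and $q_k=-y_k/\beta_k$.
> 5. Let $f_k=(W_{k-1}f_{k-1}+w_kq_k)/W_k$.
>
> **Return** $f_K$.

This is a $(K,\sum_km_k)$-booster.

### 3.1 Relationship to Previous Boosting Work

Let $h$ take values in $\{-1,+1\}$, and give example $n$ the label $\operatorname{sgn}v(x_n)$ and a weight proportional to $|v(x_n)|$. The requirement of AdaBoost (Freund and Schapire, 1997), that the weighted error be at most $(1-\delta)/2$, reads

$$
\langle v,h\rangle\ge\delta\|v\|_1 . \tag{2}
$$

Theorem 1 of Grubb and Bagnell converts (2) into edge $\gamma=\delta/\sqrt N$. The dependence on $N$ in this conversion is unavoidable, since a target supported on one example has cosine $\pm1/\sqrt N$ with every classifier. The best rates quoted in the introduction then become $O(\sqrt N/(\delta\sqrt T))$ and $O(N/(\delta^2T))$. Section 4.2 uses (2) directly.

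## 4. Convergence Analysis

### 4.1 The Exact Rate for a Known Edge

Define

$$
\tau(r)=\frac{1-r}{1+r},\qquad
\Psi(K,T)=\max\Big\{\sum_{k=1}^K\tau(\rho^{m_k}) \;:\; m_k\in\mathbb Z_{\ge0},\ \sum_{k=1}^K m_k\le T\Big\}.
$$

The function $m\mapsto\tau(\rho^m)=\tanh(\frac m2\ln\frac1\rho)$ is increasing and concave, so the maximum divides $T$ as evenly as possible. In particular, $\Psi(K,T)=T\tau(\rho)$ when $K\ge T$.

Take maximizing $m_1,\dots,m_K$. Put $\tau_k=\tau(\rho^{m_k})$ for $1\le k\le K$ and $\tau_0=\tau_{K+1}=1$, and set

$$
w_k=\frac{\tau_k+\tau_{k+1}}2,\qquad \beta_k=\frac GD\sqrt{1+\Psi(K,T)}\qquad(0\le k\le K). \tag{3}
$$

**Theorem 1.** *Let $\mathcal L$ be convex and $G$-Lipschitz, and let the weak learner have edge $\gamma$. With parameters (3), Algorithm 1 satisfies, for every $f^*$ with $\|f^*\|\le D$,*

$$
\mathcal L[f_K]-\mathcal L[f^*]\le\frac{GD}{\sqrt{1+\Psi(K,T)}} .
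$$

The weights keep $\|e_k\|\le G(1-\tau_k)/2$, and with this bound the costs of the projection errors telescope. The proof is in Appendix A. The next theorem shows that the analysis loses nothing.

**Theorem 2.** *Let $K,T\ge1$ and $\dim\mathcal F\ge3T+1$. For every deterministic $(K,T)$-booster there are a convex $G$-Lipschitz $\mathcal L$, with a global minimizer $f^*$ of norm at most $D$, and a restriction set $\mathcal H$ with edge $\gamma$, such that the output $\hat f$ satisfies*

$$
\mathcal L[\hat f]-\mathcal L[f^*]\ge\frac{GD}{\sqrt{1+\Psi(K,T)}} .
$$

*The weak learner is the exact projection onto $\mathcal H$. Ties among hypotheses and among subgradients are broken by fixed rules that are part of the instance.*

As in the classical argument of Nemirovski and Yudin (1983), the objective is a maximum of linear functions chosen in response to the algorithm. Here successive linear functions are correlated. After each weak learner call, the current one is rotated through the angle $\arcsin\gamma$ so that it vanishes on all available ensembles.

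Randomization does not reduce the number of weak learner calls.

**Theorem 3.** *Let $T\ge1$ and $\varepsilon>0$. In sufficiently large finite dimension there is a distribution over pairs consisting of a weak learner with edge $\gamma$ and a convex $G$-Lipschitz $\mathcal L$ with a global minimizer $f^*$ of norm at most $D$, such that every randomized $(K,T)$-booster, for every $K$, satisfies*

$$
\mathbb E\big[\mathcal L[\hat f]-\mathcal L[f^*]\big]\ge\frac{(1-\varepsilon)\,GD}{\sqrt{1+T\tau(\rho)}} .
$$

Both lower bounds are proved in Appendix B.

Since $1/\tau(\rho)=1+2\rho(1+\rho)/\gamma^2$, Theorem 1 with $K=T$ is strictly smaller than (1) for every $\gamma$ and $T$. The ratio of the two bounds tends to one when $\gamma\to0$ and $\gamma^2T\to\infty$. In that regime our contribution is the proof that (1) cannot be improved, even in its constant.

The formula also settles how often to evaluate the gradient, which is the main difference between the repeated and residual algorithms of Grubb and Bagnell. A deterministic booster can guarantee error $\epsilon$ in all dimensions if and only if

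$$
\Psi(K,T)\ge M:=(GD/\epsilon)^2-1 .
$$

For $\epsilon<GD$, the least possible number of weak learner calls is therefore $\lceil M(1+\rho)^2/\gamma^2\rceil$. With $m$ projections per subgradient, exactly $\lceil M/\tau(\rho^m)\rceil$ subgradients are needed.

The lower bounds depend on Definition 2. If the objective can be evaluated away from ensembles, one can minimize it without the weak learner and then fit the result, with error at most $GD/\sqrt{K+1}+GD\rho^T$. Known structure, such as a pointwise loss with computable minimizers, can be exploited in the same way.

### 4.2 Observed Edges and Weak Classifiers

We now make no assumption on the weak learner. Fix any norm $\|\cdot\|_\star\le\|\cdot\|$ in which $\mathcal L$ is $G$-Lipschitz, so that its subgradients satisfy

$$
|\langle\nabla,v\rangle|\le G\|v\|_\star\quad\text{for all }v. \tag{4}
$$

Run Algorithm 1 with one projection per round, and index the rounds by $t$. Define the *observed edge* and its accumulated square by

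$$
\gamma_t=\min\Big\{1,\frac{\|p_t\|}{\|\Delta_t\|_\star}\Big\},\qquad \Gamma_t=1+\sum_{j=1}^t\gamma_j^2 .
$$

We set $\gamma_0=1$, and $\gamma_t=1$ if $\Delta_t=0$. These numbers are available in step 4. When $\|\cdot\|_\star=\|\cdot\|$, a weak learner with edge $\gamma$ gives $\Gamma_T\ge1+\gamma^2T$.

**Theorem 4.** *Let $\mathcal L$ be convex and satisfy (4). Set $w_t=\gamma_t^2$ and $\beta_t=6G\sqrt{\Gamma_t}/D$. Then, for every $T$ and every $f^*$ with $\|f^*\|\le D$,*

$$
\mathcal L[f_T]-\mathcal L[f^*]\le\frac{6GD}{\sqrt{\Gamma_T}} .
$$

**Theorem 5.** *Let $\mathcal L$ be convex and satisfy (4), and let $\mathcal R=\mathcal L+\frac\lambda2\|\cdot\|^2$. Set $w_t=\gamma_t^2\Gamma_t$ and $\beta_t=\lambda W_t$. Then, for every $T$,*

$$
\mathcal R[f_T]-\min_f\mathcal R[f]\le\frac{76\,G^2}{\lambda\,\Gamma_T} .
$$

Neither choice of parameters uses the horizon or a lower bound on the edges. If half the calls have edge $\gamma$ and the rest are useless, in any order, only a constant factor is lost.

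The usual analysis of residuals needs each projection to contract the $L^2$ norm by a fixed factor, which is not available here. The proofs in Appendix A instead use the energy identity of matching pursuit (Mallat and Zhang, 1993). The total cost of the residual is at least the energy of the fitted hypotheses, and the edge bounds that cost in terms of the square root of the same energy.

The proofs use (4) only for the subgradients at $f_0,\dots,f_T$. Theorem 5 therefore also covers the hypothesis of Grubb and Bagnell, in which $\mathcal R$ is any $\lambda$-strongly convex functional whose subgradients $g_t$ at the iterates have norm at most $G$. Indeed, $\mathcal L=\mathcal R-\frac\lambda2\|\cdot\|^2$ is convex, and $\langle g_t-g_0,f_t\rangle\ge\lambda\|f_t\|^2$ gives

$$
\|g_t-\lambda f_t\|^2\le\|g_t\|^2-2\lambda\langle g_0,f_t\rangle-\lambda^2\|f_t\|^2\le2G^2 .
$$

So the theorem applies with $\|\cdot\|_\star=\|\cdot\|$ and with $2G^2$ in place of $G^2$.

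For a classifier $h$ we have $\|h\|=1$ and $\|p_t\|=|\langle\Delta_t,h\rangle|$. Taking $\|\cdot\|_\star=\|\cdot\|_1$, condition (2) gives $\gamma_t\ge\delta$. This proves the following.

**Corollary 6.** *Let $\mathcal L$ be convex and $G$-Lipschitz in $\|\cdot\|_1$, and let the weak learner return classifiers satisfying (2). For every sample size $N$, the errors in Theorems 4 and 5 are at most*

$$
\frac{6GD}{\sqrt{1+\delta^2T}}\qquad\text{and}\qquad\frac{76\,G^2}{\lambda(1+\delta^2T)} .
$$

The corollary applies to every average of $G$-Lipschitz convex pointwise losses, including the hinge and absolute losses. It also applies, with $G=2$, to ranking losses $N^{-2}\sum_{i,j}a_{ij}\max\{0,1-f(x_i)+f(x_j)\}$ with $a_{ij}\in[0,1]$.

These bounds are optimal up to absolute constants.

**Theorem 7.** *Fix a deterministic $(K,T)$-booster, with $K$ arbitrary. In each case below, the first bound holds for some convex $\mathcal L$ with a global minimizer of norm at most $D$. The second holds for some $\mathcal R=\mathcal L+\frac\lambda2\|\cdot\|^2$ with $\mathcal L$ convex.*

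*(a) Let $\gamma_1,\dots,\gamma_T\in[0,1]$ and $\dim\mathcal F\ge3T+1$. There is a weak learner whose $t$-th answer has cosine exactly $\gamma_t$ with its target, for which the errors are at least*

$$
\frac{GD}{\sqrt{\Gamma_T}}\qquad\text{and}\qquad\frac{G^2}{2\lambda\Gamma_T},
$$

*with $\mathcal L$ being $G$-Lipschitz in $\|\cdot\|$.*

*(b) Let $0<\delta\le1/4$ and $N\ge2\cdot4^T/\delta$. There is a weak learner returning classifiers that satisfy (2), for which the errors are at least*

$$
\frac{GD}{4\sqrt{1+2\delta^2T}}\qquad\text{and}\qquad\frac{G^2}{32\lambda(1+2\delta^2T)},
$$

*with $\mathcal L$ being $G$-Lipschitz in $\|\cdot\|_1$.*

The proof is in Appendix B. We have not determined the exact constants in the settings of this subsection.

## Appendix A. Convergence Results

For the analysis only, let $\nabla_K$ be a subgradient at $f_K$ and put $\Delta_{K+1}=e_K+w_K\nabla_K$. For $0\le k\le K$ define

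$$
S_k=\sum_{j=0}^kw_j\nabla_j,\qquad
c_k=\|\Delta_{k+1}\|^2-\|e_k\|^2=2w_k\langle\nabla_k,e_k\rangle+w_k^2\|\nabla_k\|^2 .
$$

Let $S_{-1}=0$, $q_0=0$, and $d_k=1/\beta_{k-1}-1/\beta_k$ for $k\ge1$. Steps 1 and 3 give $S_{k-1}=y_k+e_k$ by induction.

**Lemma 8.** *For any parameters of Algorithm 1 and any $f\in\mathcal F$,*

$$
W_K\big(\mathcal L[f_K]-\mathcal L[f]\big)\le\sum_{k=0}^K\frac{c_k}{2\beta_k}-\frac12\sum_{k=1}^Kd_k\|S_{k-1}\|^2+\frac{\beta_K}2\|f\|^2 .
$$

*Proof.* Put $W_{-1}=0$ and $f_{-1}=0$. Apply the subgradient inequality at $f_k$ to the points $f_{k-1}$ and $f$, with weights $W_{k-1}$ and $w_k$:

$$
\begin{aligned}
W_k\mathcal L[f_k]-W_{k-1}\mathcal L[f_{k-1}]-w_k\mathcal L[f]
&\le\langle\nabla_k,\,W_kf_k-W_{k-1}f_{k-1}-w_kf\rangle\\
&=w_k\langle\nabla_k,q_k-f\rangle .
\end{aligned}
$$

Since $S_{k-1}=y_k+e_k$, we have $\|S_k\|^2-\|S_{k-1}\|^2=c_k+2w_k\langle\nabla_k,y_k\rangle$. Hence

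$$
w_k\langle\nabla_k,q_k\rangle=\frac{c_k-\|S_k\|^2+\|S_{k-1}\|^2}{2\beta_k}.
$$

Sum over $k$ and use $-\langle S_K,f\rangle-\|S_K\|^2/(2\beta_K)\le\beta_K\|f\|^2/2$. ∎

### Proof of Theorem 1

Write $r_k=\rho^{m_k}$ and $W=W_K=1+\sum_{k=1}^K\tau_k=1+\Psi(K,T)$. The definitions of $w_k$ and $\tau$ give

$$
\frac{1-\tau_k}2+w_k=\frac{1+\tau_{k+1}}2\quad(0\le k\le K),\qquad
r_k\,\frac{1+\tau_k}2=\frac{1-\tau_k}2\quad(1\le k\le K). \tag{5}
$$

We claim that $\|e_k\|\le G(1-\tau_k)/2$ for $0\le k\le K$. Both sides vanish at $k=0$. If the claim holds at some $k<K$, the first identity gives $\|\Delta_{k+1}\|\le G(1+\tau_{k+1})/2$. The $m_{k+1}$ projections give $\|e_{k+1}\|\le r_{k+1}\|\Delta_{k+1}\|$, and the second identity completes the induction.

It follows that

$$
c_k\le G^2\big(w_k(1-\tau_k)+w_k^2\big)=\frac{G^2}4\big((1+\tau_{k+1})^2-(1-\tau_k)^2\big).
$$

Summing, and using $\tau_0=\tau_{K+1}=1$,

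$$
\sum_{k=0}^Kc_k\le G^2+\frac{G^2}4\sum_{k=1}^K\big((1+\tau_k)^2-(1-\tau_k)^2\big)=G^2W .
$$

The scale $\beta=G\sqrt W/D$ is constant, so Lemma 8 gives

$$
W\big(\mathcal L[f_K]-\mathcal L[f^*]\big)\le\frac{G^2W}{2\beta}+\frac{\beta D^2}2=GD\sqrt W .
$$

Dividing by $W$ proves the theorem. ∎

### An energy estimate for Theorems 4 and 5

In both theorems $\beta_t$ is nondecreasing, so $d_t\ge0$. Also $w_t=\gamma_t^2s_t$, where $s_t=1$ in Theorem 4 and $s_t=\Gamma_t$ in Theorem 5. Define

$$
C=\sum_{t=0}^T\frac{c_t}{\beta_t},\qquad
E=\sum_{t=1}^T\frac{\|p_t\|^2}{\beta_t},\qquad
Q=\sum_{t=1}^Td_t\|\Delta_t\|^2,
$$

$$
X=G\sum_{t=1}^T\frac{w_t\|e_t\|_\star}{\beta_t},\qquad
V=G^2\sum_{t=0}^T\frac{\gamma_t^2s_t^2}{\beta_t}.
$$

There is one projection per round, so $p_t\perp e_t$. With $\Delta_0=p_0=0$, this gives $c_t=\|\Delta_{t+1}\|^2-\|\Delta_t\|^2+\|p_t\|^2$. Summation by parts yields

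$$
C=E+Q+\|\Delta_{T+1}\|^2/\beta_T\ge E+Q .
$$

Condition (4) implies $\|\nabla_t\|\le G$. Together with $\gamma_t\le1$, it gives $c_t\le2Gw_t\|e_t\|_\star+G^2\gamma_t^2s_t^2$, and therefore $C\le2X+V$.

By the definition of the observed edge,

$$
\gamma_t\|e_t\|_\star\le\gamma_t\|\Delta_t\|_\star+\|p_t\|_\star\le2\|p_t\| .
$$

Thus $X\le2G\sum_{t\ge1}\gamma_ts_t\|p_t\|/\beta_t\le2\sqrt{VE}$ by Cauchy–Schwarz.

Combining these three bounds gives $C+Q\le2C-E\le8\sqrt{VE}+2V-E$. Since $2a\sqrt{VE}-E\le a^2V$ for every $a$, we conclude that

$$
C+Q\le18V,\qquad C+Q+2X\le38V . \tag{6}
$$

### Proof of Theorem 4

Here $W_T=\Gamma_T$. With $\Gamma_{-1}=0$ we have $\gamma_t^2/\sqrt{\Gamma_t}\le2(\sqrt{\Gamma_t}-\sqrt{\Gamma_{t-1}})$, so $V\le GD\sqrt{\Gamma_T}/3$. Lemma 8 and (6) give

$$
\Gamma_T\big(\mathcal L[f_T]-\mathcal L[f^*]\big)\le9V+\frac{\beta_TD^2}2\le6GD\sqrt{\Gamma_T}.
$$

Dividing by $\Gamma_T$ proves the theorem. ∎

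### Proof of Theorem 5

Because $\beta_T=\lambda W_T$, Lemma 8 gives, for every $f$,

$$
2W_T\big(\mathcal R[f_T]-\mathcal R[f]\big)\le C-\sum_{t=1}^Td_t\|S_{t-1}\|^2+\lambda W_T\|f_T\|^2 .
$$

The point $f_T$ is the weighted average of $q_0=0,q_1,\dots,q_T$. Also $d_t=\lambda w_t/(\beta_{t-1}\beta_t)\ge\lambda w_t/\beta_t^2$. Jensen's inequality therefore gives

$$
\lambda W_T\|f_T\|^2\le\sum_{t=1}^T\lambda w_t\|q_t\|^2\le\sum_{t=1}^Td_t\|y_t\|^2 .
$$

From $y_t=S_{t-1}-e_t$ and (4),

$$
\|y_t\|^2-\|S_{t-1}\|^2=\|e_t\|^2-2\langle S_{t-1},e_t\rangle\le\|\Delta_t\|^2+2GW_{t-1}\|e_t\|_\star .
$$

Since $d_tW_{t-1}=w_t/\beta_t$, these inequalities and (6) give

$$
2W_T\big(\mathcal R[f_T]-\mathcal R[f]\big)\le C+Q+2X\le38V .
$$

Finally, $w_t=(\Gamma_t-\Gamma_{t-1})\Gamma_t\ge(\Gamma_t^2-\Gamma_{t-1}^2)/2$, so $W_t\ge\Gamma_t^2/2$. Hence $V\le2G^2\Gamma_T/\lambda$, and the error is at most $19V/W_T\le76G^2/(\lambda\Gamma_T)$. ∎

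## Appendix B. Lower Bounds

The weights in (3) also describe the minimizer of the hard objective.

**Lemma 9.** *Let $\sigma>0$ and $r_1,\dots,r_K\in[0,1]$. Suppose that $\langle g_i,g_j\rangle=\sigma^2r_{i+1}\cdots r_j$ for $0\le i\le j\le K$, an empty product being $1$. Put $W=1+\sum_{k=1}^K\tau(r_k)$. Then some unit vector $\phi$ satisfies $\langle g_j,\phi\rangle=-\sigma/\sqrt W$ for all $j$.*

*Proof.* Let $\tau_k=\tau(r_k)$, $\tau_0=\tau_{K+1}=1$ and $w_k=(\tau_k+\tau_{k+1})/2$. Then (5) holds and $\sum_{k=0}^Kw_k=W$.

The sums $L_j=\sum_{i<j}w_ir_{i+1}\cdots r_j$ satisfy $L_0=0$ and $L_{j+1}=r_{j+1}(L_j+w_j)$. By (5) and induction, $L_j=(1-\tau_j)/2$. Reversing the indices gives $\sum_{i>j}w_ir_{j+1}\cdots r_i=(1-\tau_{j+1})/2$. So $S=\sum_iw_ig_i$ satisfies

$$
\langle S,g_j\rangle=\sigma^2\Big(\frac{1-\tau_j}2+w_j+\frac{1-\tau_{j+1}}2\Big)=\sigma^2
$$

for every $j$. Hence $\|S\|^2=\sigma^2W$, and we take $\phi=-S/\|S\|$. ∎

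A *chain strategy* of scale $\sigma$ answers $T$ weak learner calls and constructs vectors $z_0,\dots,z_T$. It fixes $z_0$ in advance and $z_t$ at call $t$. We require that, for some $\rho_1,\dots,\rho_T\in[0,1]$:

1. $z_t$ is orthogonal to the first $t$ answers.
2. $\langle z_s,z_t\rangle=\sigma^2\rho_{s+1}\cdots\rho_t$ for $s\le t$.

**Lemma 10.** *Given a chain strategy and a deterministic $(K,T)$-booster, there are $0\le t_0\le\dots\le t_K=T$ with the following property. Put*

$$
\mathcal M[f]=G\max_{0\le k\le K}\langle z_{t_k},f\rangle,\qquad
W=1+\sum_{k=1}^K\tau\Big(\prod_{t_{k-1}<t\le t_k}\rho_t\Big).
$$

*The objective $\mathcal L=\max\{\mathcal M,-\sigma GD/\sqrt W\}$ has a global minimizer of norm $D$, and the booster's error on it is at least $\sigma GD/\sqrt W$. The same construction for the objective $\mathcal M+\frac\lambda2\|\cdot\|^2$ gives error at least $\sigma^2G^2/(2\lambda W)$. In both cases $W\le1+\sum_{t=1}^T\tau(\rho_t)$.*

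*Proof.* Add dummy calls so that both budgets are used in full. Number the first-order calls $k=0,\dots,K-1$, and let $t_k$ be the number of weak learner calls made before call $k$. Put $t_K=T$ and $g_k=z_{t_k}$.

Answer call $k$, at the point $f$, with the value $G\max_{j\le k}\langle g_j,f\rangle$ and the vector $Gg_j$, where $j$ is the least maximizing index. This uses only vectors already constructed.

The point $f$ lies in the span of the first $t_k$ answers, so $\langle g_j,f\rangle=0$ for all $j\ge k$. The reported value is therefore $\mathcal M[f]$, it is nonnegative, and the reported vector is the least-index subgradient of $\mathcal M$. Truncation at a negative level changes neither answer. Thus the simulated run is the actual run on $\mathcal L$.

The output is orthogonal to $g_K$, so $\mathcal M[\hat f]\ge0$. Lemma 9 gives $\mathcal M[a\phi]=-a\sigma G/\sqrt W$ for $a\ge0$. Taking $a=D$ proves the first claim.

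For the regularized objective, add $\frac\lambda2\|f\|^2$ and $\lambda f$ to the answers. The output again has nonnegative value, while the point $a\phi$ with $a=\sigma G/(\lambda\sqrt W)$ has value $-\sigma^2G^2/(2\lambda W)$.

The bound on $W$ follows from

$$
\tau(rr')=\frac{\tau(r)+\tau(r')}{1+\tau(r)\tau(r')}\le\tau(r)+\tau(r').
$$

∎

### Proof of Theorem 2

**The chain.** Let $z_0$ be a unit vector, and let $v_t$ be the $t$-th target scaled to unit length. Choose orthonormal $u_t,u_t'$ orthogonal to $z_0$, to $v_1,\dots,v_t$, and to all earlier $u_s,u_s'$. Dimension $3T+1$ suffices for this. With $a_t=\langle v_t,z_{t-1}\rangle$, define

$$
h_t=\gamma v_t+\rho u_t,\qquad
z_t=\rho z_{t-1}-\gamma\Big(a_tu_t+\sqrt{1-a_t^2}\;u_t'\Big). \tag{7}
$$

Both are unit vectors, and

$$
\langle v_t,h_t\rangle=\gamma,\qquad\langle z_t,h_t\rangle=\rho\gamma a_t-\gamma\rho a_t=0 .
$$

The vector $z_t-\rho z_{t-1}$ is orthogonal to every earlier $z_s$ and $h_s$. By induction, $z_t\perp h_1,\dots,h_t$ and $\langle z_s,z_t\rangle=\rho^{t-s}$ for $s\le t$.

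Answer call $t$ with the first maximizer of $\langle v_t,\cdot\rangle$ in the list $h_1,-h_1,\dots,h_t,-h_t$. This is a chain strategy with $\sigma=1$ and $\rho_t=\rho$. In Lemma 10,

$$
W=1+\sum_{k=1}^K\tau(\rho^{\,t_k-t_{k-1}})\le1+\Psi(K,T),
$$

which gives the stated error.

**The restriction set.** It remains to show that these answers are exact projections onto one fixed set with edge $\gamma$. Let

$$
\mathcal H=\{\pm h_1,\dots,\pm h_T\}\ \cup\ \{h:\|h\|=1,\ |\langle h,v_t\rangle|\le\gamma\text{ for all }t\le T\}.
$$

Given any unit $v$, choose a unit $u$ orthogonal to $v,v_1,\dots,v_T$. Then $\gamma v+\rho u$ belongs to the second set and has inner product $\gamma$ with $v$. So $\mathcal H$ has edge $\gamma$. The maximum of $\langle v,\cdot\rangle$ over $\mathcal H$ is attained, because in the second set it suffices to search the finite-dimensional span of $u,v,v_1,\dots,v_T$.

Now consider the target $v_t$. Members of the second set have inner product at most $\gamma$ with it. For $s>t$ we have $|\langle v_t,h_s\rangle|=\gamma|\langle v_t,v_s\rangle|\le\gamma$. Since $h_t$ attains $\gamma$, our answer is a maximizer over all of $\mathcal H$. It is the one selected by the rule that prefers the earliest member of $h_1,-h_1,\dots,h_T,-h_T$. ∎

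### Proof of Theorem 3

Choose $\kappa>0$ with $\bar\gamma=\gamma+2\kappa<1$. Put $\bar\rho=\sqrt{1-\bar\gamma^2}$ and $\bar W=1+T\tau(\bar\rho)$. Index an orthonormal basis by the nodes of a complete $B$-ary tree of depth $T$. Draw a uniform root-to-leaf path $i_0,\dots,i_T$, and let $u_t$ be the basis vector of $i_t$.

**The objective.** Define $z_0=u_0$ and $z_t=\bar\rho z_{t-1}-\bar\gamma u_t$, and let

$$
\mathcal L[f]=G\max\Big\{\langle z_0,f\rangle,\dots,\langle z_T,f\rangle,\,-D/\sqrt{\bar W}\Big\},
$$

with least-index subgradients. We have $\langle z_s,z_t\rangle=\bar\rho^{|t-s|}$. By Lemma 9, the minimum $-GD/\sqrt{\bar W}$ is attained at a point of norm $D$.

**The weak learner.** Write the $t$-th target, scaled to unit length, as $v=v'+v''$, where $v''$ is its restriction to the subtree rooted at $i_t$. If $\|v''\|>\kappa$, return $v$ and call this a *hit*. Otherwise return

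$$
h_t=\bar\gamma v'+\bar\rho\,\langle v',z_{t-1}\rangle\,u_t .
$$

Since $v'\perp u_t$, we have $0<\|h_t\|\le\|v'\|$ and $\langle v',h_t\rangle=\bar\gamma\|v'\|^2$. Therefore

$$
\frac{\langle v,h_t\rangle}{\|h_t\|}\ge\bar\gamma\|v'\|-\|v''\|\ge\bar\gamma(1-\kappa)-\kappa\ge\gamma .
$$

So the weak learner has edge $\gamma$ on every call.

If call $t$ is not a hit, then $\langle z_t,h_t\rangle=0$ by direct calculation, and $h_t\perp u_s$ for $s>t$. Hence $h_t\perp z_s$ for every $s\ge t$.

**Hits are unlikely.** Fix the booster's random choices. Suppose the first $t$ calls contain no hit. Then every available ensemble is orthogonal to $z_t,\dots,z_T$, so the first-order answers at these ensembles depend only on $z_0,\dots,z_t$. By induction, the event that the first $t$ calls contain no hit is determined by $i_0,\dots,i_t$, and on that event so is target $t+1$.

Given $i_0,\dots,i_t$, the node $i_{t+1}$ is uniform among $B$ children with disjoint subtrees. A unit vector has norm greater than $\kappa$ on at most $\kappa^{-2}$ of these subtrees. The probability of any hit is thus at most $T/(B\kappa^2)$.

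Without a hit, the output is orthogonal to $z_T$, so $\mathcal L[\hat f]\ge0$. The error is always nonnegative, so its expectation is at least

$$
\Big(1-\frac T{B\kappa^2}\Big)\frac{GD}{\sqrt{\bar W}} .
$$

Take $\kappa$ small and then $B$ large. ∎

### Proof of Theorem 7

**(a)** Use (7) with $\gamma_t$ and $\rho_t=\sqrt{1-\gamma_t^2}$ in place of $\gamma$ and $\rho$, and answer call $t$ with $h_t$ itself. The same calculation shows that this is a chain strategy with $\sigma=1$. Since $\tau(\rho_t)=\gamma_t^2/(1+\rho_t)^2\le\gamma_t^2$, Lemma 10 applies with $W\le\Gamma_T$.

**(b)** We construct the classifiers first and then the chain.

**The classifiers.** Let $\mathcal A_t$ be the partition of the examples according to the values of the first $t$ answers $h_1,\dots,h_t$. We maintain that its cells have at least $N4^{-t}\ge2/\delta$ points.

Given the $t$-th target $v$, define $h_t$ separately on each cell of $\mathcal A_{t-1}$. If the cell has $n$ points, let $j$ be the least integer with $j\ge\delta n$ and $n-j$ even. Then $j\le\delta n+2\le2\delta n\le n/2$. On the $j$ points with largest $|v|$, set $h_t=\operatorname{sgn}v$, with $\operatorname{sgn}0=1$. Pair the remaining points. In each pair, assign $+1$ to a point with the larger value of $v$ and $-1$ to the other.

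Each pair contributes a nonnegative amount to $\sum vh_t$. The $j$ selected points contribute at least $(j/n)\sum|v|$, with the sum taken over the cell. So (2) holds. Each sign occurs at least $n/4$ times, which maintains the bound on cell sizes.

Let $\mu_t$ be the function equal on each cell of $\mathcal A_{t-1}$ to the mean of $h_t$ over that cell. The pairs cancel, so $|\mu_t|\le2\delta\le1/2$.

**The chain.** Start from the constant function $z_0=1/4$. We maintain that $z_t$ is constant on the cells of $\mathcal A_t$, that $\|z_t\|=1/4$, and that $|z_t|\le1$ pointwise.

The set $A=\{|z_{t-1}|\le1/2\}$ is a union of cells of $\mathcal A_{t-1}$, and $\hat P(A)\ge3/4$ by Markov's inequality. Put $\xi_t=\mathbf 1_A(h_t-\mu_t)$. This vector is orthogonal to every function that is constant on the cells of $\mathcal A_{t-1}$, and

$$
\langle\xi_t,h_t\rangle=\|\xi_t\|^2=\mathbb E_{\hat P}\big[\mathbf 1_A(1-\mu_t^2)\big]\ge\frac9{16}.
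$$

Let $b_t=\langle z_{t-1},h_t\rangle=\langle z_{t-1},\mu_t\rangle$, so that $|b_t|\le\delta/2$. Define

$$
\tilde z_t=z_{t-1}-\frac{b_t}{\|\xi_t\|^2}\,\xi_t,\qquad
\rho_t=\frac1{4\|\tilde z_t\|},\qquad z_t=\rho_t\tilde z_t .
$$

Then $z_t\perp h_t$ and $\|z_t\|=1/4$. Since $\xi_t\perp z_{t-1}$,

$$
1\le\rho_t^{-2}=1+\frac{16\,b_t^2}{\|\xi_t\|^2}\le1+\frac{64}9\delta^2 .
$$

The correction $\tilde z_t-z_{t-1}$ is supported on $A$. Its absolute value is at most $\frac\delta2\cdot\frac{16}9\cdot\frac32\le\frac13$. Hence $|z_t|\le1$, and all three invariants are maintained.

The vector $z_t-\rho_tz_{t-1}$ is a multiple of $\xi_t$, so it is orthogonal to every earlier $z_s$ and $h_s$. We therefore have a chain strategy with $\sigma=1/4$, and

$$
\tau(\rho_t)=\frac{\rho_t^{-2}-1}{(\rho_t^{-1}+1)^2}\le\frac{16}9\delta^2\le2\delta^2 .
$$

Lemma 10 gives both bounds, with $W\le1+2\delta^2T$. Because $|z_t|\le1$ pointwise, $\mathcal M$ and its truncation are $G$-Lipschitz in $\|\cdot\|_1$. ∎
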